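# GREEDY HYPERGRADIENTS CONVERGE GLOBALLY AT OPTIMAL COST AND CAN BE EXPONENTIALLY FASTER THAN EXACT ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy hypergradients are usually analyzed as cheap approximations of the exact hypergradient, so their guarantees are at best local. We show that they have a global property that the exact hypergradient lacks. Suppose that an unknown hyperparameter lowers the validation loss from every checkpoint at a speed depending on the current loss, and that this speed reaches a target in time $T^*$. We divide each greedy gradient by the decrease in validation loss at its step and sum the results. Mirror descent with this estimator finds one fixed hyperparameter that reaches the target in essentially $T^*$ steps. It needs linear memory, no discount factor, and neither convexity nor convergence of the inner problem. Its cost is optimal among all randomized oracle algorithms, and its weights are forced. On a problem of this class with identity Hessian, the method needs a number of training runs independent of the dimension, while every method that reads the validation loss only at the end of training needs exponentially many. We also treat stochastic training and nonconvex data hyper-cleaning.

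## 1 INTRODUCTION

Gradient-based hyperparameter optimization tunes large numbers of variables, such as sample weights, by differentiating the validation loss through training (Franceschi et al., 2017). Exact differentiation is expensive in time or memory. Implicit differentiation needs a converged inner problem (Lorraine et al., 2020), and truncation introduces short-horizon bias (Wu et al., 2018).

The paper *Generalized Greedy Gradient-Based Hyperparameter Optimization*, which we call GGHO, proposes a discounted sum of one-step gradients. Its theorem states that this sum is a descent direction when the training Hessian is the identity and the horizon is long. It leaves two questions open: how should the discount be chosen, and are accurate long-horizon hypergradients needed at all?

An analysis of approximation error cannot settle the second question. Even an exact hypergradient leads only to a stationary point of a nonconvex objective. We therefore compare the greedy sum with the direction to a good hyperparameter, however far away it is. Our contributions are as follows:

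1. We give a formula for the discount: at each step it is the ratio of two consecutive decreases in validation loss. The resulting method matches the best learning curve that any hyperparameter guarantees step by step. The curve is unknown and may have plateaus and sudden drops (Theorem 4.5).

2. We prove a matching lower bound for all randomized algorithms (Theorem 4.6). We also show that other weights fail, and that weakening "step by step" to "every two steps" makes the problem exponentially hard (Propositions 4.7 and 4.8).

3. We prove an exponential separation between greedy and exact hypergradients, in favor of the greedy ones (Theorem 5.1).

4. We extend the method to stochastic training (Theorem 4.9). For data hyper-cleaning with smooth nonconvex models, we obtain a global guarantee with a number of runs logarithmic in the number of samples (Corollary 5.2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 contains the method and its analysis, and Section 5 applies it. Section 6 discusses limitations. All proofs are in the Appendix.

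## 2 RELATED WORK

**Gradient-Based Hyperparameter Optimization.** Analyses of truncated and implicit differentiation bound the hypergradient error or prove stationarity, using strong convexity or contraction of the inner problem (Shaban et al., 2019; Grazzi et al., 2020). The $T1-T2$ method uses a single greedy gradient (Luketina et al., 2016). Lee et al. (2021) use geometric discounting, and GGHO also moves the validation gradient to the current iterate. For sample weights, the undiscounted sum is essentially TracIn (Pruthi et al., 2020). Das et al. (2026) study how many inner steps should separate two updates of a data mixture.

**Global Guarantees.** Xiao & Chen (2024) prove global convergence when a penalized objective satisfies Polyak–Łojasiewicz (PL) conditions, which they verify for linear models. Mansour et al. (2021) select a data mixture by an exponentially large search. Tupitsa et al. (2024) match the rate of training on clean sources by solving for new weights at every step.

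**Online Learning and Drift.** Three earlier ideas are closest to ours. Kunstner et al. (2023) use a one-step hypergradient as a separating hyperplane, and Gao et al. (2024) feed one-step hypergradients to an online learner. Both adapt a preconditioner during a run. Value aggregation learns a fixed policy from a *known* value function (Kakade & Langford, 2002; Ross & Bagnell, 2014). Finally, our benchmark is the integral in the variable drift theorem (Johannsen, 2010). Our new step is a hyperplane that is valid for all drift profiles at once.

Table 1: Guarantees for gradient-based hyperparameter optimization.

| | Inner problem | Guarantee | One fixed hyperparameter |
|---|---|---|---|
| Shaban et al. (2019) | Locally strongly convex | Local | Yes |
| GGHO | Identity Hessian | Local | Yes |
| Xiao & Chen (2024) | PL, with PL penalty | Global, at inner convergence | Yes |
| Tupitsa et al. (2024) | Nonconvex | Rate of clean training | No |
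| This paper | Nonconvex, under Assumptions 4.1 and 4.3 | Best guaranteed curve, at optimal cost | Yes |

## 3 BACKGROUND

Let $w\in\mathbb R^P$ be the model parameters, and let the hyperparameters $\alpha$ range over a compact convex set $\mathcal A\subset\mathbb R^H$. Training follows a map $\Phi$, for example $\Phi(w,\alpha)=w-\eta\nabla_w\mathcal L_{\rm train}(w,\alpha)$. The validation loss is $V(w)$. We assume that $V$ and $\Phi(w,\cdot)$ are continuously differentiable. Given $w_0$ and a horizon $T$, the objective is

$$F(\alpha)=V(w_T),\qquad w_t=\Phi(w_{t-1},\alpha).\tag{1}$$

Write $V_t=V(w_t)$. The set of *checkpoints* is $\mathcal W=\{w_t(\alpha):\alpha\in\mathcal A,\ 0\le t<T\}$.

The *greedy gradient* is $g(w,\alpha)=\nabla_\alpha V(\Phi(w,\alpha))$, and $g_t=g(w_{t-1},\alpha)$. The estimator of GGHO is

$$\hat d_\gamma(\alpha)=\sum_{t=1}^T\gamma^{T-t}g_t.\tag{2}$$

For the outer loop, fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a 1-strongly convex regularizer whose values on $\mathcal A$ differ by at most $R$. Given any directions with $\|d_k\|_*\le M$, mirror descent started at the regularizer's minimizer with step $\sqrt{2R/K}/M$ satisfies

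$$\sum_{k=1}^K\langle d_k,\alpha_k-\beta\rangle\le M\sqrt{2RK}\qquad\text{for all }\beta\in\mathcal A\tag{3}$$

(Bubeck, 2015, Section 4.2). We have $R=1/2$ for the Euclidean unit ball and $R=\ln H$ for the simplex with the $\ell_1$ norm.

## 4 THE METHOD

### 4.1 Hypergradient Estimator

Let $u_t=V_{t-1}-V_t$ be the progress made at step $t$. Define

$$\hat d(\alpha)=\begin{cases}\displaystyle\sum_{t=1}^T g_t/u_t&\text{if every }u_t>0,\\[2mm] g_j&\text{otherwise.}\end{cases}\tag{4}$$

Here $j$ is the first $t\ge1$ with $V_t\ge V_0$ if there is one, and otherwise the last $t$ with $u_t\le0$. Computing (4) takes one forward pass, $T$ vector-Jacobian products and $O(P+H)$ memory.

**The method** performs $K$ steps of mirror descent with directions $\hat d(\alpha_k)/\|\hat d(\alpha_k)\|_*$, where $0/0=0$. It returns the $\alpha_k$ with the smallest $F(\alpha_k)$. It has no parameter to tune beyond the budget $K$.

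### 4.2 Generalization of the Discounted Estimator

Up to a common factor, the weight $1/u_t$ equals $\prod_{k>t}\gamma_k$, where $\gamma_k=u_k/u_{k-1}$. If the validation curve is exponential, $V_t=v+c\gamma^t$ with $c>0$ and $0<\gamma<1$, then (4) is a positive multiple of (2). We first show that (2) already has a global guarantee against exponential curves.

**Assumption 4.1.** *There is $\rho\ge0$ such that, for all $w\in\mathcal W$ and $\alpha,\beta\in\mathcal A$,*

$$\langle g(w,\alpha),\alpha-\beta\rangle\ge V(\Phi(w,\alpha))-V(\Phi(w,\beta))-\rho.$$

This concerns a single step and does not make $F$ convex. Suppose $\Phi$ is affine in $\alpha$, as it is for sample weights, penalty coefficients or a preconditioner. Then $\rho=0$ if $V$ is convex. If $V$ is only $L$-smooth, we may take $\rho=\frac L2\sup\|\Phi(w,\alpha)-\Phi(w,\beta)\|_2^2$. This is $O(\eta^2)$, whereas the progress per step is of order $\eta$.

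**Proposition 4.2.** *Let Assumption 4.1 hold and let $\gamma\in(0,1)$. Suppose some $\beta\in\mathcal A$ and $v\in\mathbb R$ satisfy $V(\Phi(w,\beta))+\rho\le\gamma V(w)+(1-\gamma)v$ on $\mathcal W$. Then, for every $\alpha$,*

$$\langle\hat d_\gamma(\alpha),\alpha-\beta\rangle\ge F(\alpha)-v-\gamma^T(V_0-v).$$

*If also $\|g\|_*\le M$, mirror descent with $\hat d_\gamma$ gives*

$$\min_{k\le K}F(\alpha_k)\le v+\gamma^T(V_0-v)+\frac{M}{1-\gamma}\sqrt{2R/K}.$$

The proof is the telescoping argument of value aggregation. It requires $\gamma$ to be matched to an unknown curve of a prescribed shape. The estimator (4) removes both restrictions.

### 4.3 Global Convergence Analysis

Fix a target $\varepsilon<V_0$ and a comparator $\beta\in\mathcal A$. Put

$$\bar V(w)=\max\{V(w),\varepsilon\},\qquad\sigma(w)=\bar V(w)-V(\Phi(w,\beta))-\rho.$$

Above the target, $\sigma(w)$ is the progress that one step with $\beta$ would make from $w$, less $\rho$.

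**Assumption 4.3.** *There are a function $s:[\varepsilon,V_0]\to(0,\infty)$ and constants $\kappa\ge0$, $\Gamma>0$ such that:*

1. *$\sigma(w)\ge s(\bar V(w))$ for every $w\in\mathcal W$ with $V(w)\le V_0$.*
2. *$\|g(w,\alpha)\|_*\le\Gamma\sigma(w)$ for the same $w$ and every $\alpha\in\mathcal A$.*
3. *$v\mapsto s(v)+\kappa v$ is nondecreasing.*

The first condition is the substantive one: *some* hyperparameter guarantees speed $s(v)$ at loss level $v$. Other hyperparameters may diverge or behave chaotically. The second condition defines a scale, and holds with $\Gamma=\sup\|g\|_*/\inf s$. The third holds with $\kappa=0$ for all nondecreasing speeds, including those of exponential and power-law curves. It holds with $\kappa=O(\eta)$ whenever $s$ is $\eta$ times a fixed Lipschitz function of any shape.

The time needed to reach the target at speed $s$ is

$$T^*=\int_\varepsilon^{V_0}\frac{dv}{s(v)}.\tag{5}$$

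**Lemma 4.4.** *Let Assumptions 4.1 and 4.3 hold, and let*

$$(1+\kappa/2)\,T^*\le(1-\delta)\,T\quad\text{for some }\delta\in(0,1).\tag{6}$$

*Then every $\alpha$ with $F(\alpha)>\varepsilon$ satisfies*

$$\langle\hat d(\alpha),\alpha-\beta\rangle\ge\frac\delta\Gamma\|\hat d(\alpha)\|_*>0.$$

Thus every run that misses the target separates its hyperparameter from $\beta$ with a fixed margin. This includes runs at local minima of $F$ and on its plateaus.

**Theorem 4.5.** *Under the conditions of Lemma 4.4, the method returns $\alpha$ with $F(\alpha)\le\varepsilon$ whenever*

$$K>2R\,\Gamma^2/\delta^2.$$

*The center-of-gravity method with the cuts $\hat d$ finds such an $\alpha$ in $O(H\log(2+\Gamma D/\delta))$ runs, where $D$ is the diameter of $\mathcal A$.*

The method uses none of $\beta,s,\varepsilon,\rho,\kappa,\Gamma,\delta$. The theorem therefore holds for all admissible choices simultaneously. The bound on $K$ involves neither $T$, nor $P$, nor the training Hessian.

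The threshold (6) is sharp as $\kappa\to0$. Suppose that $s$ is $\kappa$-Lipschitz and that the run with $\beta$ has speed exactly $s$. Each of its steps covers at most $1/(1-\kappa)$ of the integral (5), so $\beta$ itself needs at least $(1-\kappa)T^*$ steps.

### 4.4 Optimality

A *local query* at $w\in\mathbb R^P$ returns the germs at $w$ of $V$ and of $\mathcal L_{\rm train}(\cdot,\alpha)$ for all $\alpha$. In particular it returns derivatives of every order. The point $w$ need not lie on a training trajectory. On the Euclidean unit ball, Theorem 4.5 uses at most $(T+1)(\Gamma^2/\delta^2+1)$ such queries.

**Theorem 4.6.** *Let $T\ge4$, $\delta\in(0,1)$ and $\Gamma\ge5\delta$. There is a family of smooth gradient descent problems on a Euclidean unit ball $\mathcal A$ that satisfy Assumptions 4.1 and 4.3 and condition (6) with $\rho=\kappa=0$, and have the following property. Every randomized algorithm that finds $\alpha$ with $F(\alpha)\le\varepsilon$ with probability at least $1/2$ on each problem needs at least*

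$$\lfloor T/2\rfloor\cdot\lfloor\Gamma^2/(25\delta^2)\rfloor$$

*local queries in the worst case.*

The dimension-free complexity of this class is therefore $\Theta(T\Gamma^2/\delta^2)$. Hessians, stored trajectories and unlimited computation improve on (4) by at most a constant factor.

Next, the weights in (4) are forced on every strictly convex decreasing curve.

**Proposition 4.7.** *Let $u_1>\dots>u_T>0$, and let $p\in\mathbb R^T$ not be a nonnegative multiple of $(1/u_t)_t$. There is a problem with $\mathcal A=[0,1]$ satisfying the conditions of Lemma 4.4 in which the run with $\alpha=0$ has decrements $u_t$, misses the target, and has $\sum_tp_tg_t>0$.*

Projected descent with the weights $p$ then stays at $\alpha=0$ forever. In particular, no fixed discount achieves Theorem 4.5.

Finally, the one-step form of Assumption 4.3 cannot be relaxed.

**Proposition 4.8.** *There is a family of smooth problems on the unit ball of $\mathbb R^H$, with $V\ge0$ and satisfying Assumption 4.1 with $\rho=0$, with the following properties. From every checkpoint, some fixed $\beta$ does not increase $V$ in its first step and multiplies $V$ by $0.81$ in each later step. Yet for every algorithm with $Q$ local queries, there is a problem on which it finds $F(\alpha)<V_0$ with probability at most $(Q+1)e^{-3H/8}$.*

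Greedy gradients do miss benefits that are delayed. In the worst case, so does every efficient oracle algorithm.

### 4.5 Stochastic Inner Optimization

With minibatches, dividing by an observed decrement is biased. We instead learn the weights from earlier runs, using the fact that $1/u_t$ is the time spent per unit of loss.

Let $w_t=\Phi(w_{t-1},\alpha;\xi_t)$ with i.i.d. minibatches $\xi_t$, and let $\mathcal W$ contain all possible checkpoints. Suppose that $V\ge0$, $0<\varepsilon<V_0$, $\|g\|_*\le M$, and Assumption 4.1 holds for each minibatch. Suppose also that some $\beta$ and some nondecreasing $s:[\varepsilon,V_0]\to[s_-,s_+]$, with $s_->0$, satisfy

$$\mathbb E_\xi V(\Phi(w,\beta;\xi))+\rho\le V(w)-s(\min\{V(w),V_0\})\tag{7}$$

for all $w\in\mathcal W$ with $V(w)>\varepsilon$. The benchmark is the variable drift bound $T^\circ=\varepsilon/s(\varepsilon)+T^*$.

Fix $\delta>0$ and put $J=\lceil\ln(V_0/\varepsilon)/\ln(1+\delta)\rceil$. Let $v_0=0$, $v_J=V_0$, and $v_j=\varepsilon(1+\delta)^j$ for $0<j<J$. Bin $j$ is $(v_{j-1},v_j]$ and has width $h_j$. Losses above $V_0$ are also assigned to bin $J$. The log-weights lie in the convex set

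$$\Theta=\Big\{\vartheta\in\mathbb R^J:\ -\ln s_-\ge\vartheta_1\ge\dots\ge\vartheta_J\ge-\ln s_+,\ \ \sum_jh_je^{\vartheta_j}\le T\Big\}.$$

Run $k$ trains with $\alpha_k$ until $\tau_k=\min\{T,\inf\{t:V_t\le\varepsilon\}\}$. Let $j(t)$ be the bin of $V_{t-1}$, and let $n_j$ count the steps $t\le\tau_k$ with $j(t)=j$. Two updates follow:

- $\alpha$ takes a mirror descent step with direction $d_k=\sum_{t\le\tau_k}e^{\vartheta_{j(t)}}g_t$.
- $\vartheta$ takes a projected gradient step on the Poisson loss $\psi_k(\vartheta)=\sum_j(h_je^{\vartheta_j}-n_j\vartheta_j)$.

**Theorem 4.9.** *If $T\ge(1+\delta)T^\circ$, then with step sizes chosen as in (3),*

$$\frac1K\sum_{k=1}^K\mathbb E\tau_k\le(1+\delta)T^\circ+T\sqrt{\frac2K}\left(\frac{M\sqrt R}{s_-}+\sqrt J\ln\frac{s_+}{s_-}\right).$$

This algorithm knows the bounds $s_\pm$, but not the profile $s$.

## 5 APPLICATIONS

### 5.1 Baselines

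Call a method *terminal* if it accesses $V$ only through its germs at the final iterates $w_T(\alpha)$ of adaptively chosen runs. It may know the training loss completely. This class contains exact forward-mode and reverse-mode differentiation. It contains truncated differentiation, implicit differentiation and $T1-T2$ applied at the end of a run. It also contains random search, Bayesian optimization and higher-order methods applied to $F$.

### 5.2 Toy Problem

Let $\mathcal A$ be the unit ball of $\mathbb R^H$ and $w=(x,r)\in\mathbb R^H\times\mathbb R$. For a hidden unit vector $\theta$, put $e=x-\theta$ and

$$\mathcal L_{\rm train}=\tfrac12\|x-\alpha\|_2^2+\tfrac12r^2,\qquad V=\begin{cases}\|e\|_2^2-\|e\|_2^4/(4r^2)&\text{if }\|e\|_2^2<2r^2,\\ r^2&\text{otherwise.}\end{cases}\tag{8}$$

Fix $\varepsilon\in(0,1/9]$, $\eta=\varepsilon/9$ and $T\ge2\eta^{-1}\ln(1/\varepsilon)$. Start gradient descent at $x_0=0$, $r_0=(1-\eta)^{-T}/\sqrt8$.

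**Theorem 5.1.** *For problem (8):*

1. *For every $H$ and $\theta$, the method of Section 4.1 attains $F\le\varepsilon$ with any $K>36/\varepsilon$. Mirror descent with $\hat d_{1-\eta}$ attains $F\le\varepsilon+4/\sqrt K$.*
2. *For uniformly random $\theta$, a terminal method with $K$ runs attains $F<1/8$ with probability at most $(K+1)e^{-H/8}$.*

The training Hessian here is the identity, so the discount $\gamma=1-\eta$ reproduces the Jacobian products exactly. The only difference between $\hat d_\gamma$ and $\nabla F$ is that $\hat d_\gamma$ uses $\nabla V(w_t)$ in place of $\nabla V(w_T)$. GGHO introduces this substitution as an approximation. On this problem it accounts for the whole exponential advantage.

### 5.3 Data Hyper-Cleaning

Let $\mathcal A$ be the simplex and $\mathcal L_{\rm train}(w,\alpha)=\sum_{i=1}^H\alpha_i\ell_i(w)$. Let $V$ be $L$-smooth, and use gradient descent with $\eta\le1/L$. Suppose that, on a set $\mathcal U\supseteq\mathcal W$,

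$$\|\nabla\ell_i(w)\|_2\le G,\qquad\|\nabla_w\mathcal L_{\rm train}(w,\beta)-\nabla V(w)\|_2\le\zeta$$

for some weights $\beta$, such as uniform weights on the clean samples. The corrupted samples may be adversarial and may form a majority. Define

$$m(v)=\inf_{w\in\mathcal U}\big\{\|\nabla V(w)\|_2^2+2L|V(w)-v|\big\},\qquad m_*=\min_{v\in[\varepsilon,V_0]}m(v).$$

For compact $\mathcal U$, the condition $m_*>0$ says exactly that $V$ has no critical point in $\mathcal U$ with value in $[\varepsilon,V_0]$.

**Corollary 5.2.** *Suppose $m_*>0$ and $m_*\ge2\zeta^2+8L\eta G^2$. The method returns fixed sample weights with $F(\alpha)\le\varepsilon$ whenever*

$$T\ge\frac{10}\eta\int_\varepsilon^{V_0}\frac{dv}{m(v)},\qquad K>\frac{240\,G^2\ln H}{m_*}.$$

No loss is assumed to be convex or PL. In the special case $\|\nabla V\|_2^2\ge2\mu V$ with $0<\mu\le L$ and $\varepsilon>0$, we have $m(v)\ge2\mu v$. It then suffices to take $T\ge\frac5{\eta\mu}\ln\frac{V_0}\varepsilon$, the usual horizon for clean training up to a constant, and $K>120G^2\ln H/(\mu\varepsilon)$.

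## 6 FUTURE WORK AND EXTENSIONS

**The Benchmark.** We match the best loss that is guaranteed step by step, which can exceed $\min F$. Proposition 4.8 shows that the gap cannot be closed in general. It may be possible to close it for particular models.

**Curvature.** The training losses in Theorem 4.6 have large curvature. Our upper bound does not depend on curvature, but a faster method could exist when it is small.

**Other Optimizers.** Theorem 4.9 requires a nondecreasing speed and controls a truncated hitting time rather than the last iterate. Momentum methods and Adam would need a progress measure that includes the optimizer state. We report no numerical experiments.

## 7 CONCLUSION

Greedy gradients weighted by inverse progress separate every unsuccessful hyperparameter from every hyperparameter that guarantees sufficiently fast progress. This gives a global method with linear memory and optimal query cost, and it determines the discount. On this class of problems, accurate long-horizon hypergradients are unnecessary, and used alone they can be exponentially slower.

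# A APPENDIX

## A.1 PROOFS OF THE STATED RESULTS

The lower bounds use the spherical cap inequality (Ball, 1997). If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, $\|a\|_2\le1$ and $0<c<1$, then

$$\Pr[\langle\theta,a\rangle\ge c]\le e^{-dc^2/2}.\tag{9}$$

If $\|z-\theta\|_2\le1/2$, the angle between $z$ and $\theta$ is at most $\pi/6$. Hence, for every fixed $z$,

$$\Pr[\|z-\theta\|_2\le1/2]\le e^{-3d/8}.\tag{10}$$

In any dimension, $b$ denotes a smooth function with values in $[0,1]$ such that $b(z)=1$ for $\|z\|_2\le1/4$, $b(z)=0$ for $\|z\|_2\ge1/2$, and $\|\nabla b\|_2\le5$.

***Proof of Proposition 4.2.*** The hypotheses give

$$\langle g_t,\alpha-\beta\rangle\ge(V_t-v)-\gamma(V_{t-1}-v).$$

Multiply by $\gamma^{T-t}$ and sum over $t$. The right side telescopes to $V_T-v-\gamma^T(V_0-v)$. The second claim follows from (3), since $\|\hat d_\gamma\|_*\le M/(1-\gamma)$. $\square$

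***Proof of Lemma 4.4.*** First suppose that some $u_t\le0$. We claim that the index $j$ in (4) satisfies $V_{j-1}\le V_0$ and $V_j\ge\bar V(w_{j-1})$.

If $j$ is the first index with $V_j\ge V_0$, both claims follow from that choice and from $V_0>\varepsilon$. Otherwise all losses after the initial one are below $V_0$, and $V_j\ge V_{j-1}$. The loss decreases after step $j$, so also $V_j\ge V_T>\varepsilon$. This proves the claim. Now

$$\langle g_j,\alpha-\beta\rangle\overset{4.1}{\ge}V_j-V(\Phi(w_{j-1},\beta))-\rho\ge\sigma(w_{j-1}).$$

The right side is positive by 4.3(1), so $g_j\ne0$. It is at least $\|g_j\|_*/\Gamma$ by 4.3(2).

Second, suppose that every $u_t>0$. Then all $V_t$ lie in $(\varepsilon,V_0]$. Put $\sigma_t=\sigma(w_{t-1})$, $y_t=\sigma_t/u_t$ and $Y=\sum_ty_t$. Assumption 4.1 gives $\langle g_t,\alpha-\beta\rangle\ge\sigma_t-u_t$. Together with 4.3(2), this yields

$$\langle\hat d,\alpha-\beta\rangle\ge Y-T,\qquad\|\hat d\|_*\le\Gamma Y.\tag{11}$$

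For $v\in[V_t,V_{t-1}]$, conditions 4.3(3) and 4.3(1) give $s(v)\le\sigma_t+\kappa(V_{t-1}-v)$. By the Cauchy–Schwarz inequality,

$$\int_{V_t}^{V_{t-1}}\frac{dv}{s(v)}\ge\frac{u_t^2}{\int_{V_t}^{V_{t-1}}s(v)\,dv}\ge\frac{u_t^2}{\sigma_tu_t+\kappa u_t^2/2}=\frac1{y_t+\kappa/2}.$$

These intervals have disjoint interiors and lie in $[\varepsilon,V_0]$. Summing and applying Cauchy–Schwarz again,

$$T^*\ge\sum_{t=1}^T\frac1{y_t+\kappa/2}\ge\frac{T^2}{Y+\kappa T/2}.$$

By (6),

$$Y\ge T\left(\frac{1+\kappa/2}{1-\delta}-\frac\kappa2\right)\ge\frac T{1-\delta}.$$

Thus $Y-T\ge\delta Y>0$, and (11) completes the proof. $\square$

***Proof of Theorem 4.5.*** If all $K$ runs miss the target, Lemma 4.4 and (3) give $K\delta/\Gamma\le\sqrt{2RK}$. This contradicts the choice of $K$.

For the second claim, put $c=\min\{1,\delta/(\Gamma D)\}$. By Lemma 4.4, the half-space $\{x:\langle\hat d(\alpha),\alpha-x\rangle\ge0\}$ of an unsuccessful run contains $\beta+c(\mathcal A-\beta)$. This set has at least a fraction $c^H$ of the volume of $\mathcal A$, measured in its affine hull. A cut through the center of gravity retains at most a fraction $1-1/e$ of the volume, by Grünbaum's inequality (Bubeck, 2015, Section 2.1). So $K$ unsuccessful runs imply $(1-1/e)^K\ge c^H$. $\square$

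***Proof of Theorem 4.6.*** We use a hidden chain, in the tradition of Nemirovski & Yudin (1983) and Carmon et al. (2020). Training traverses its segments in parallel, but an algorithm can discover them only in sequence.

*Construction.* Let $n=\lfloor T/2\rfloor$, $N=\lfloor\Gamma^2/(25\delta^2)\rfloor$ and $h=N^{-1/2}\ge5\delta/\Gamma$. Let $H=Nd$ with $d$ large. For each $j\le N$, independently draw uniform unit vectors $q_{j,2},\dots,q_{j,n}\in\mathbb R^d$, and a uniform unit vector $\theta_j$ in the $j$-th coordinate block of $\mathbb R^H$. Let $q_{j,0}$ and $q_{j,1}$ be the first two basis vectors of $\mathbb R^d$.

The state is $w=(a,z_1,\dots,z_N,y)$, with $a\in\mathbb R^H$, $z_j\in\mathbb R^d$ and $y\in\mathbb R^N$. It starts at $a=0$, $z_j=q_{j,0}$, $y=0$, and we take $\eta=1$.

Let $\phi$ be smooth, equal to $0$ on $(-\infty,h/4]$ and to $1$ on $[h/2,\infty)$. Define gates $\chi_{j,1}(a)=b(a/4)\phi(\langle\theta_{j-1},a\rangle)$ for $j\ge2$, and $\chi_{j,i}=1$ in all other cases. Set

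$$\begin{aligned}\mathcal L_{\rm train}={}&-\langle a,\alpha\rangle+\sum_{j=1}^Ny_j+\Gamma\sum_{j=1}^Ny_j\,b(z_j-q_{j,n})\big(\langle\theta_j,\alpha\rangle-h\big)\\&-\sum_{j=1}^N\sum_{i=0}^{n-1}\chi_{j,i}(a)\,b(z_j-q_{j,i})\,\langle q_{j,i+1}-q_{j,i},\,z_j-q_{j,i}\rangle.\end{aligned}$$

Let $V=\lambda^{-1}\ln\big(N^{-1}\sum_je^{\lambda y_j}\big)$, where $\lambda>0$ satisfies $\lambda^{-1}\ln N<\delta T/4$. Then $V_0=0$. The target is $\varepsilon=-(1-\delta)T$.

*The assumptions hold.* The function $V$ is convex and $\Phi$ is affine in $\alpha$, so $\rho=0$. The unit vector $\beta=h\sum_j\theta_j$ lowers every $y_j$, and hence $V$, by exactly $1$ from every state. We may take $s\equiv1$, which gives $T^*=(1-\delta)T$. The greedy gradient is a convex combination of the vectors $-\Gamma b(z_j-q_{j,n})\theta_j$, so its norm is at most $\Gamma$.

*Success requires finding $\theta_N$.* By (10), with probability $1-o(1)$ as $d\to\infty$, the points $q_{j,0},\dots,q_{j,n}$ are pairwise more than $1/2$ apart for every $j$. Assume this event.

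Suppose that $\langle\theta_j,\alpha\rangle<h/2$ for some $j$, and take the first such $j$. After one step, $a=\alpha$ and $z_j=q_{j,1}$. Since $\chi_{j,1}(\alpha)=1$, the variable $z_j$ equals $q_{j,t}$ at every time $t\le n$. It then stays at $q_{j,n}$, because $b$ is constant near zero. So $y_j$ decreases by $1$ in each of the first $n$ steps, and by at most $1-\Gamma h/2$ in each later step. At time $T$,

$$y_j\ge-T+\frac T2\cdot\frac{\Gamma h}2\ge-T+\frac54\delta T.$$

Hence $F(\alpha)\ge y_j-\lambda^{-1}\ln N>\varepsilon$. A successful output must therefore satisfy $\langle\theta_N,\alpha\rangle\ge h/2$.

*Each query reveals at most one vector.* List the $Nn$ random vectors as

$$(\xi_1,\dots,\xi_{Nn})=(q_{1,2},\dots,q_{1,n},\theta_1,\ q_{2,2},\dots,q_{2,n},\theta_2,\ \dots,\theta_N).$$

The training loss is a fixed function plus $f_0+\dots+f_{Nn-1}$. Here $f_0$ is the term $(1,1)$ of the double sum and depends only on $\xi_1$. For $k\ge1$, $f_k$ is:

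- the term $(j,i)$ if $\xi_k=q_{j,i}$ with $i<n$;
- the $j$-th term containing $\Gamma$ if $\xi_k=q_{j,n}$;
- the term $(j+1,1)$ if $\xi_k=\theta_j$.

In each case $f_k$ depends on the random vectors only through $\xi_k$ and $\xi_{k+1}$.

Say that $w$ *hits* $q_{j,i}$ if $\|z_j-q_{j,i}\|_2\le1/2$. Say that it hits $\theta_j$ if $\|a\|_2\le2$ and $\langle\theta_j,a\rangle\ge h/4$. For $k\ge1$, the function $f_k$ vanishes near $w$ unless $w$ hits $\xi_k$. By (9) and (10), a fixed $w$ hits a given vector with probability at most $e^{-dh^2/128}$.

Fix the coins of an algorithm that makes $Q<Nn$ queries. Simulate it, answering its $k$-th query with the fixed function plus $f_0+\dots+f_{k-1}$. The $k$-th simulated query depends only on $\xi_1,\dots,\xi_{k-1}$. So, except with probability $(Nn)^2e^{-dh^2/128}$, no simulated query $k$ hits any $\xi_l$ with $l\ge k$. In that case the simulation coincides with the real execution.

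The simulated output is independent of $\xi_{Nn}=\theta_N$. By (9), it satisfies $\langle\theta_N,\alpha\rangle\ge h/2$ with probability at most $e^{-dh^2/8}$. The average success probability therefore tends to zero as $d\to\infty$, uniformly over algorithms. Choose $d$ so that it is below $1/2$. $\square$

***Proof of Proposition 4.7.*** Put $a=(1/u_t)_t$ and $z=a/\|a\|_2-p/\|p\|_2$. Then $\langle a,z\rangle>0>\langle p,z\rangle$. For small $h>0$, the numbers $s_t=u_t+hz_t$ are positive and decreasing, and

$$\sum_tu_t/s_t=T-h\langle a,z\rangle+O(h^2)<T.$$

Let $V_t=-\sum_{k\le t}u_k$. Choose a smooth, bounded, nondecreasing function $s$ on $\mathbb R$ with $s(V_{t-1})=s_t$, and with $s=s_T$ below $V_{T-1}$. We can take $s$ equal to $s_t$ on all but an arbitrarily short part of each interval $(V_t,V_{t-1}]$. Taking also $\varepsilon<V_T$ close to $V_T$ gives $T^*<T$.

Choose a smooth bounded function $u$ with $u(V_{t-1})=u_t$. On $\mathbb R$, set $w_0=0$, $V(w)=w$ and

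$$\Phi(w,\alpha)=w-(1-\alpha)u(w)-\alpha s(w).$$

Both assumptions hold with $\beta=1$, $\rho=\kappa=0$ and finite $\Gamma$, and (6) holds with $\delta=1-T^*/T$. The run with $\alpha=0$ has losses $V_t$, so $F(0)>\varepsilon$. Its greedy gradients are $g_t=u_t-s_t=-hz_t$, so $\sum_tp_tg_t>0$. $\square$

***Proof of Proposition 4.8.*** Let $w=(a,y)\in\mathbb R^H\times\mathbb R$, $w_0=(0,1)$ and $\eta=1$. For a unit vector $\theta$, set

$$V=y^2,\qquad\mathcal L_{\rm train}=\tfrac12\|a-\alpha\|_2^2+\tfrac1{20}y^2\,b(a-\theta).$$

The update is

$$a^+=\alpha-\tfrac1{20}y^2\nabla b(a-\theta),\qquad y^+=\big(1-\tfrac1{10}b(a-\theta)\big)y.$$

Since $y^+$ does not depend on $\alpha$, Assumption 4.1 holds with $\rho=0$. The loss never increases, so $|y|\le1$ throughout. With $\beta=\theta$, every step gives $\|a^+-\theta\|_2\le1/4$. Each step after the first therefore multiplies $V$ by $0.81$.

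If $\|\alpha-\theta\|_2>1/2$, then $a_t=\alpha$ and $y_t=1$ for all $t\ge1$, so $F(\alpha)=V_0$. Draw $\theta$ uniformly, and simulate the algorithm with the term containing $b$ deleted. By (10), except with probability $(Q+1)e^{-3H/8}$, its output and the $a$-components of its queries are all more than $1/2$ from $\theta$. The simulation is then the real execution, and it fails. $\square$

***Proof of Theorem 4.9.*** Define $\vartheta^*_j=-\ln s(\varepsilon(1+\delta)^{j-1})$. Since $s$ is nondecreasing,

$$\sum_jh_je^{\vartheta_j^*}\le\int_0^{V_0}\frac{dv}{s(\max\{\varepsilon,v/(1+\delta)\})}\le(1+\delta)T^\circ.\tag{12}$$

In particular $\vartheta^*\in\Theta$.

Condition on the runs before run $k$, which fixes $\alpha=\alpha_k$ and the current log-weights $\vartheta$. Let $p(v)=e^{\vartheta_j}$ on bin $j$, and let $\Psi(v)=\int_0^vp$. Assumption 4.1 gives

$$\langle g_t,\alpha-\beta\rangle\ge(V_t-V_{t-1})+\big(V_{t-1}-V(\Phi(w_{t-1},\beta;\xi_t))-\rho\big).\tag{13}$$

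The function $\Psi$ is concave and nonnegative, and $p(v)$ is a supergradient at $v$. Therefore

$$\sum_{t\le\tau_k}p(V_{t-1})(V_t-V_{t-1})\ge\Psi(V_{\tau_k})-\Psi(V_0)\ge-\sum_jh_je^{\vartheta_j}.$$

The event $t\le\tau_k$ and the bin $j(t)$ are determined before $\xi_t$ is drawn. On this event, (7) shows that the last bracket in (13) has conditional mean at least $e^{-\vartheta^*_{j(t)}}$. Using $e^x\ge1+x$, $\sum_jn_j=\tau_k$ and (12),

$$\begin{aligned}\mathbb E\langle d_k,\alpha-\beta\rangle&\ge\mathbb E\sum_j\big(n_je^{\vartheta_j-\vartheta^*_j}-h_je^{\vartheta_j}\big)\\&\ge\mathbb E\big[\tau_k-\psi_k(\vartheta)+\psi_k(\vartheta^*)\big]-(1+\delta)T^\circ.\end{aligned}$$

Sum over $k$. The quantity $\sum_k\mathbb E\tau_k-K(1+\delta)T^\circ$ is then at most the sum of the expected regrets of the two updates.

Since $\|d_k\|_*\le TM/s_-$, the regret of $\alpha$ is at most $(TM/s_-)\sqrt{2RK}$. On $\Theta$, the gradient of the convex function $\psi_k$ is a difference of two nonnegative vectors of $\ell_1$ norm at most $T$, so its Euclidean norm is at most $\sqrt2T$. The Euclidean diameter of $\Theta$ is at most $\sqrt J\ln(s_+/s_-)$. By (3), the regret of $\vartheta$ is at most $T\sqrt{2JK}\ln(s_+/s_-)$. Dividing by $K$ proves the claim. $\square$

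***Proof of Theorem 5.1.*** The two formulas for $V$ and their gradients agree on $\|e\|_2^2=2r^2$. So $V$ is continuously differentiable, and it is homogeneous of degree two in $(e,r)$. In the first region put $q=\|e\|_2^2/r^2<2$. Then

$$\nabla_xV=(2-q)e,\qquad\nabla_x^2V=(2-q)I-2ee^\top/r^2\succeq-4I.$$

In the second region both derivatives vanish. Since $(2-q)^2\le4-q$, we have $\|\nabla_xV\|_2^2\le4V$ everywhere, so $\sqrt V$ is 1-Lipschitz in $x$. Changing $\alpha$ moves only the $x$-component of $\Phi$, by at most $2\eta$. Hence Assumption 4.1 holds with $\rho=8\eta^2$.

Take $\beta=\theta$. One step multiplies $(e,r)$ by $1-\eta$, and $V$ by $(1-\eta)^2$. With $v=\bar V(w)\ge\varepsilon=9\eta$,

$$\sigma(w)\ge(2\eta-\eta^2)v-8\eta^2\ge\eta v,$$

$$\|g(w,\alpha)\|_2\le2\eta\sqrt{V(\Phi(w,\alpha))}\le2\eta(\sqrt v+2\eta)\le3\eta\sqrt v.$$

So Assumption 4.3 holds with $s(v)=\eta v$, $\kappa=0$ and $\Gamma=3/\sqrt\varepsilon$. Since $V_0=1-1/(4r_0^2)\in(\varepsilon,1)$, we have $T^*\le\eta^{-1}\ln(1/\varepsilon)\le T/2$. Theorem 4.5 with $\delta=R=1/2$ gives the first claim.

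For the discounted estimator, apply Proposition 4.2 with $\gamma=1-\eta$ and $v=8\eta$. All iterates have $\|e\|_2\le2$, so $M=4\eta$. The resulting bound is $8\eta+\varepsilon^2+4/\sqrt K\le\varepsilon+4/\sqrt K$.

For part 2, note that $r_T^2=1/8$ and $x_T=c\alpha$ with $0<c<1$. If $\langle\alpha,\theta\rangle<1/2$, then

$$\|x_T-\theta\|_2\ge1-\langle x_T,\theta\rangle>1/2.$$

In that case $V=r^2$ near $w_T$, and $F(\alpha)=1/8$. Simulate a terminal method with $V$ replaced by $r^2$. Its $K$ choices and its output are independent of $\theta$. By (9), except with probability $(K+1)e^{-H/8}$, all of them satisfy $\langle\alpha,\theta\rangle<1/2$. The simulation is then the real execution, and its output has $F=1/8$. $\square$

***Proof of Corollary 5.2.*** Two updates from the same checkpoint differ by at most $2\eta G$, so Assumption 4.1 holds with $\rho=2L\eta^2G^2$. Smoothness and $\eta L\le1$ give

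$$V(\Phi(w,\beta))\le V(w)-\tfrac\eta2\|\nabla V(w)\|_2^2+\tfrac\eta2\zeta^2.$$

For a checkpoint with $V(w)\le V_0$, put $v=\bar V(w)$ and $\nu=\|\nabla V(w)\|_2^2+2L(v-V(w))$. Then $\nu\ge m(v)\ge m_*$. Using $\eta L\le1$ again,

$$\sigma(w)\ge\tfrac\eta2\big(\nu-\zeta^2-4L\eta G^2\big)\ge\tfrac\eta4\nu.$$

So 4.3(1) holds with $s=\eta m/4$. The function $m$ is an infimum of $2L$-Lipschitz functions, so 4.3(3) holds with $\kappa=\eta L/2\le1/2$. The assumed horizon then gives (6) with $\delta=1/2$.

Finally, $(L\eta G)^2\le L\eta G^2\le\nu/8$, and therefore

$$\|g(w,\alpha)\|_\infty\le\eta G\big(\|\nabla V(w)\|_2+L\eta G\big)\le(1+8^{-1/2})\,\eta G\sqrt\nu.$$

Since $16(1+8^{-1/2})^2<30$, condition 4.3(2) holds with $\Gamma^2=30G^2/m_*$. Apply Theorem 4.5 with $R=\ln H$. $\square$
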